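# An Extended Differential Equation for Recursive Stochastic Algorithms with Saturated Updates and Unstable Observation Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ljung's convergence theorem concerns recursive algorithms whose observations come from a linear system that depends on the estimates. It assumes that the estimates return infinitely often to the stability region of that system, and that the observations are bounded at those times.

We replace this assumption by a deterministic criterion for algorithms whose update is bounded in the observation and has radial limits, and whose noise is independent, has bounded moments and excites the unstable modes. We show that the estimate and the rescaled logarithm of the observation jointly follow an extended differential equation, in general an inclusion, which also holds outside the stability region. If this equation leads to the target, bounded estimates converge with probability one, with no assumption on the size of the observations. If it has a trapping set away from the target, convergence can fail. In one example with gains $a/t$, the usual differential equation is globally exponentially stable, yet global convergence holds for $a\log a<3\pi/2$ and fails for $a\log a>3\pi/2$.

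For unbounded updates we weaken Ljung's assumption but do not remove it.

## Contents

1. Introduction
2. The Algorithm
3. Main Theorems
4. Some Extensions
5. Summary and Concluding Remarks

Appendices A–D; References

## 1. Introduction

Consider estimates $x(t)\in\mathbb R^n$ and observations $\varphi(t)\in\mathbb R^m$ generated by

$$x(t)=x(t-1)+\gamma(t)\,Q\big(t;x(t-1),\varphi(t-1),e(t)\big),\tag{1.1}$$

$$\varphi(t)=A(x(t-1))\varphi(t-1)+B(x(t-1))e(t).\tag{1.2}$$

Freezing $x$ in (1.2) and averaging $Q$ gives an ordinary differential equation (ODE)

$$\dot X=f(X).\tag{1.3}$$

The averaging is justified on the stability region $D_S$, where $A(x)$ has spectral radius less than one.

Theorem 1 of Ljung (1975), see also Ljung (1977), deduces convergence of $x(t)$ from stability of (1.3) under a *boundedness condition*. Along some subsequence, $x(t)$ must lie in a compact part of the domain of attraction inside $D_S$, and $\varphi(t)$ must be bounded. The ODE cannot be used to verify this, because it does not describe the algorithm after a departure from $D_S$. In adaptive control $D_S$ is usually unknown, so one cannot project onto it either.

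Later work allows much more general noise, but relies on its stability.

- Benveniste, Métivier and Priouret (1990), Kushner and Yin (2003) and Borkar (2006) assume ergodicity of the frozen noise, or tightness. Borkar (2026) treats non-ergodic noise on a compact space.
- Andrieu, Moulines and Priouret (2005) enforce boundedness by restarting the algorithm.
- Borkar et al. (2025) and Liu, Chen and Zhang (2025) prove boundedness of the estimates when the noise is ergodic.
- Closest to our purpose, Andrieu, Tadić and Vihola (2015) prove joint recurrence of estimate and noise by Lyapunov functions of the form $w(x)+\gamma(t)V(\varphi)$. Their abstract criterion is a one-step drift inequality, and their concrete criteria require a drift condition for every frozen kernel.

I know of no earlier theorem that identifies the limiting motion of (1.1) during and after a period of instability. This is the object of the present paper. We adjoin to the estimate the variable

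$$r(t)=\gamma(t)\log(1+|\varphi(t)|).\tag{1.4}$$

For saturated updates, such as normalized gradient steps, $r$ moves on the same time scale as $x$. While $r>0$ the estimate follows a vector field determined by the modes of $A(x)$, even if it has already returned to $D_S$. Equation (1.3) resumes only when $r$ is back at zero. This delay can decide whether the algorithm converges.

Several ideas are borrowed. Occupation measures on a compactified state space appear in Hunt and Kurtz (1994), and in stochastic approximation in Borkar (2006). Growth rates are expressed through invariant measures on the sphere by the Furstenberg–Khasminskii formula; compare Benaïm (2018). The delay resembles the entry–exit relation of Neishtadt (1987). Bursts in deterministic adaptive systems were studied by Anderson (1985) and España and Praly (1993).

Section 2 lists the assumptions and Section 3 states the theorems. Section 4 treats special structures, and Section 5 discusses the scope of the results. The longer proofs are in the appendices.

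## 2. The Algorithm

The initial values are deterministic and $Q$ is Borel measurable. Ljung's form $Q(t;x(t-1),\varphi(t))$ is included by substituting (1.2). Put

$$\bar Q(t;x,\varphi)=E\,Q(t;x,\varphi,e(t)).$$

Let $\bar\varphi(t,x)$ solve (1.2) with $x$ frozen and $\bar\varphi(0,x)=0$. Let $D_R$ be an open subset of $D_S$.

### Assumptions on the algorithm

Assumptions L describe the algorithm locally, in $D_R$.

**L.1** The $e(t)$ are independent, and $\sup_tE|e(t)|^p<\infty$ for every $p$.

**L.2** The gains are positive and nonincreasing, $\sum\gamma(t)=\infty$, and $\sum\gamma(t)^p<\infty$ for some $p$. The sequence $\kappa(t)=1/\gamma(t)-1/\gamma(t-1)$ is bounded.

**L.3** $A$ and $B$ are continuous on $\mathbb R^n$.

**L.4** There are $d\ge1$ and a nondecreasing function $G\ge1$ such that, for every compact $K\subset D_R$,
$$|Q(t;x,\varphi,e)|\le C_K\big(G(|\varphi|)+|e|^d\big)$$
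for $x\in K$, all $t,\varphi$, and $e$ in the support of $e(t)$. Either $G$ grows at most polynomially, or the $e(t)$ are uniformly bounded.

**L.5** The functions $\bar Q(t;\cdot,\cdot)$ are equicontinuous on compact subsets of $D_R\times\mathbb R^m$. For $x\in D_R$ the limit $f(x)=\lim_tE\,\bar Q(t;x,\bar\varphi(t-1,x))$ exists.

Ljung's Assumptions I imply L, when their derivative bounds are read as locally uniform. So do his Assumptions II, when $Q$ and its Lipschitz constant are polynomially bounded in $\varphi$.

Assumptions S describe saturated algorithms on the whole space.

**S.1** Assumptions L hold with $D_R=D_S$ and $G\equiv1$, and the bound in L.4 holds for every compact $K\subset\mathbb R^n$.

**S.2** $\kappa(t)$ has a limit $\kappa$.

**S.3** For each $x$ and each unit vector $u$ with $A(x)u\ne0$, the limit
$$q(x,u)=\lim\bar Q(t;x',\varphi)$$
exists as jointly $t\to\infty$, $x'\to x$, $|\varphi|\to\infty$ and $\varphi/|\varphi|\to u$.

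**S.4** $\operatorname{Cov}e(t)\ge c_0I$ for some $c_0>0$, and every pair $(A(x),B(x))$ is stabilizable. That is, $wB(x)\neq0$ for every left eigenvector $w$ of $A(x)$ whose eigenvalue has modulus at least one.

For $\gamma(t)=a/t$ we have $\kappa=1/a$, and for $\gamma(t)=t^{-b}$ with $0<b<1$ we have $\kappa=0$. The convergence in S.3 is automatically locally uniform, and $q$ is continuous on its domain. The matrices $A(x)$ may be singular and may have repeated or crossing eigenvalues.

Throughout, $D_C\subset D_R$ is a compact set that is asymptotically stable for (1.3): solutions starting close enough to it stay arbitrarily close and tend to it. Its domain of attraction $D_A$ consists of the points from which every solution remains in $D_R$ for all positive times and tends to $D_C$. We shall see that $f$ is continuous. Uniqueness of solutions is not needed.

## 3. Main Theorems

A very large observation evolves almost like a solution of $\varphi(t)=A(x)\varphi(t-1)$. Consider therefore the probability measures $\mu$ on the unit sphere that give no mass to $\ker A(x)$ and are invariant under $u\mapsto A(x)u/|A(x)u|$. Let $F(x)$ be the set of all pairs

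$$(g,\chi)=\Big(\int q(x,u)\,\mu(du),\ \int\log|A(x)u|\,\mu(du)\Big).\tag{3.1}$$

Such a measure lives on the range of $A(x)^m$, where $A(x)$ is invertible, so $\chi$ is finite.

For example, let $q$ be even in $u$, and let the nonzero eigenvalues $\alpha_i$ be real and simple with distinct moduli. Then $F(x)$ is the convex hull of the points $(q(x,u_i),\log|\alpha_i|)$, where the $u_i$ are unit eigenvectors.

**Definition.** An *extended solution* is a pair $(X,R)$ on an interval $[0,T^*)$, where $T^*=\infty$ unless $X$ is unbounded, with the following properties. The function $X$ is locally Lipschitz and $R\ge0$. On each compact interval, $R(\tau)-C\tau$ is nonincreasing for some $C$. For almost every $\tau$,

$$\dot X=f(X)\qquad\text{if }R=0\text{ and }X\in D_S,\tag{3.2}$$

$$\dot X=g,\quad \dot R\le\chi-\kappa R\quad\text{for some }(g,\chi)\in F(X)\qquad\text{otherwise.}\tag{3.3}$$

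Finally, on intervals where $A(X)$ is invertible, $R$ is locally Lipschitz and equality holds in (3.3).

The inequality allows for the sudden removal of a large observation by a singular matrix.

Put $\tau_t=\sum_{s\le t}\gamma(s)$, and let $t^\tau$ be the largest $s$ with $\tau_s\le\tau_t+\tau$.

**Lemma 1.** *Under Assumptions S the following holds with probability one (w.p.1). Whenever $t_k\to\infty$ and $(x(t_k),r(t_k))$ has a finite limit, a subsequence of the paths*
$$\tau\mapsto\big(x(t_k^\tau),r(t_k^\tau)\big)$$
*converges to an extended solution at every point of its interval $[0,T^*)$.*

In particular, all values of this solution are cluster points of $(x(t),r(t))$. Appendix A contains the proof.

### 3.1. Convergence

The first theorem needs neither saturation nor excitation. Put $H(s)=\int_1^{1+s}G(u)\,du/u$. Call a sequence $t_k\to\infty$ *moderate* if

$$\gamma(t_k)H(c|\varphi(t_k)|)\to0\quad\text{for every }c>0.\tag{3.4}$$

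**Theorem 1.** *Under Assumptions L the following holds w.p.1. If $x(t_k)$ lies in a compact subset of $D_A$ along some moderate sequence, then $x(t)\to D_C$ and $\liminf|\varphi(t)|<\infty$.*

Ljung requires $\varphi(t_k)=O(1)$. For quadratic $Q$, condition (3.4) allows $|\varphi(t_k)|=o(\gamma(t_k)^{-1/2})$. For bounded $Q$ it says $r(t_k)\to0$, which allows $|\varphi(t_k)|=\exp o(1/\gamma(t_k))$.

Now let $\hat D_A$ be the set of points $(x,r)$ from which every extended solution meets $D_A\times\{0\}$. It contains $D_A\times\{0\}$, and may also contain points with $x\notin D_S$ or $r>0$.

**Theorem 2.** *Under Assumptions S, w.p.1, $x(t)\to D_C$ if and only if $(x(t),r(t))$ has a cluster point in $\hat D_A$. In that case $r(t)\to0$.*

The next theorem is the main convergence result. It assumes no bound on $\varphi$ or $r$, and no return to $D_S$.

**Theorem 3.** *Let Assumptions S hold, together with one of the following conditions.*

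*(a) Every extended solution with $X$ bounded meets $D_A\times\{0\}$.*

*(b) There is $V\in C^1(\mathbb R^n)$ with $V'f<0$ on $D_S\setminus D_A$, and for each compact $K$ there is $c>0$ such that*
$$V'(x)g+c\chi<0\qquad\text{for }x\in K,\ (g,\chi)\in F(x).$$

*Then $x(t)\to D_C$ w.p.1 on the event $\{\sup_t|x(t)|<\infty\}$.*

The function $V+cr$ behind (b) is an averaged, logarithmic counterpart of the compound function of Andrieu, Tadić and Vihola (2015). Theorems 1–3 are proved in Appendix B.

### 3.2. Failure of convergence

The extended equation also detects failure.

**Theorem 4.** *Let Assumptions S hold. Let $Z\subset\mathbb R^n\times[0,\infty)$ be compact, and suppose that every extended solution starting in $Z$ lies in the relative interior of $Z$ at some positive time.*

*Start the algorithm at time $s$ with $(x(s),r(s))\in Z$. Then the probability of infinitely many returns to $Z$ tends to one as $s\to\infty$, uniformly in the initial values. If $Z$ is disjoint from $D_C\times\{0\}$, it follows that $P(x(t)\to D_C)$ tends to zero.*

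### 3.3. A critical gain

Theorems 3 and 4 together can locate a transition that (1.3) does not show. Identify $\mathbb R^2$ with $\mathbb C$, and write $\theta=\arg x$ and $y^\pm=\max(\pm y,0)$. Let $m=1$, $B=1$ and $\gamma(t)=a/t$, and let the $e(t)$ be independent standard normal variables. Define

$$\log A(x)=\min(|x|,1)(1+\cos\theta)-1,\qquad \beta(x)=\frac1{2\pi}-\min\big((|x|-100)^+,1\big).$$

On $D_S$ put $\nu(x)=\big[(2-A(x)^2)/(1-A(x)^2)\big]^{1/2}$. Let $h(x)=(\cos\theta)^-\nu(x)$ if $x\neq0$ and $\cos\theta<0$, and $h(x)=0$ otherwise. With $x=x(t-1)$, the update is

$$Q=x\big[i+\beta(x)-h(x)\exp(-\varphi(t)^2/2)\big].\tag{3.5}$$

**Theorem 5.** *This algorithm satisfies Assumptions S, and its estimates are always bounded. The limit $f$ in L.5 exists on the whole plane, is Lipschitz, and does not depend on $a$. The origin is globally exponentially stable for (1.3).*

*Let $a^*\approx3.64$ solve $a\log a=3\pi/2$.*

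*(a) If $0<a<a^*$, then $x(t)\to0$ w.p.1 for every starting time and all initial values.*

*(b) If $a>a^*$, and the algorithm starts at time $s$ from $x=-50i$, $\varphi=0$, then $P(x(t)\to0)$ tends to zero as $s\to\infty$.*

A second example shows that, for bounded updates, the limit zero in Theorem 1 cannot be replaced by any universal positive constant.

**Theorem 6.** *For every $\eta>0$ there is an algorithm satisfying S, with $D_C=\{x^*\}$, such that for a suitable start the following has positive probability. The estimates do not converge, although $x(t_k)\to x^*$ and $r(t_k)\le4\eta$ along a subsequence.*

Theorems 4–6 are proved in Appendix C.

## 4. Some Extensions

### 4.1. One dominant mode

The set $F(x)$ takes all modes into account. If one mode dominates and the others are stable, a single equation results.

**Theorem 7.** *Let Assumptions S hold. Suppose that each $A(x)$ has an algebraically simple real eigenvalue $\alpha(x)\ne0$, and that all its other eigenvalues have modulus less than $\min(1,|\alpha(x)|)$. Suppose that $q(x,\cdot)$ has the same value $g(x)$ at the two unit eigenvectors of $\alpha(x)$.*

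*Then, w.p.1 on $\{\sup|x(t)|<\infty\}$, the limits in Lemma 1 are locally Lipschitz and satisfy (3.3) in the form*
$$\dot X=g(X),\qquad\dot R=\log|\alpha(X)|-\kappa R.$$
*In Theorem 3 it suffices to check these solutions, or the pairs $(g(x),\log|\alpha(x)|)$.*

Appendix D contains the proof.

### 4.2. Updates of polynomial growth

Without saturation, a large observation can move the estimate a finite distance in one step. Theorem 1 then combines with a deterministic map.

**Theorem 8.** *Let L hold with $G(s)=(1+s)^b$, $b>0$. Let $Q_b(x,\varphi)$ be continuous and positively homogeneous of degree $b$ in $\varphi$. Suppose that for every $\varepsilon>0$ and compact $K\subset\mathbb R^n$,*
$$|Q(t;x,\varphi,e)-Q_b(x,\varphi)|\le\varepsilon|\varphi|^b+C_{K,\varepsilon}(1+|e|)^d,\qquad x\in K.$$
*Put $\psi(t)=\gamma(t)^{1/b}\varphi(t)$ and $\mathcal T(x,\psi)=(x+Q_b(x,\psi),A(x)\psi)$. Then, w.p.1, $x(t)\to D_C$ whenever $(x(t),\psi(t))$ has a cluster point whose $\mathcal T$-orbit accumulates at a point of $D_A\times\{0\}$.*

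*Proof.* We have $\gamma(t+1)/\gamma(t)\to1$, and $\gamma(t)|e(t)|^p\to0$ for all $p$ by Lemma A.1. Hence $\mathcal T$ maps cluster points to cluster points. The cluster set is closed, so it meets $D_A\times\{0\}$. Theorem 1 applies. ∎

### 4.3. A normalized regulator

The following example shows how Theorem 3(b) is checked. Related schemes have long been treated by martingale methods; see Goodwin, Ramadge and Caines (1981).

Let $x$ be a square matrix of feedback gains, and let

$$\varphi(t)=(A_0-B_0x(t-1))\varphi(t-1)+e(t),\qquad Q=\frac{\varphi(t)\varphi(t-1)^T}{1+|\varphi(t-1)|^2}.$$

Assume $B_0+B_0^T>0$, L.2, S.2 and $\sum\gamma(t)^2<\infty$. Let the noise be i.i.d. and centred, with all moments and a nonsingular covariance. Then S holds with $q(x,u)=A(x)uu^T$.

Put $x^*=B_0^{-1}A_0$ and $V=\|x-x^*\|^2$, in the Frobenius norm. For some $c>0$,

$$V'\bar Q\le-\frac{c|A(x)\varphi|^2}{1+|\varphi|^2},\qquad V'g+c\chi\le c\int\big(\log|A(x)u|-|A(x)u|^2\big)\,d\mu<0.$$

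The first inequality gives $V'f<0$ on $D_S\setminus\{x^*\}$. It also shows that the conditional mean increment of $V$ is at most $C\gamma(t)^2(1+V)$, so the estimates are bounded by the theorem of Robbins and Siegmund (1971). Thus $x(t)\to x^*$ w.p.1 from every initial value, without projection.

## 5. Summary and Concluding Remarks

Under Assumptions S, the pair $(x,r)$ follows (3.2)–(3.3) both inside and outside the stability region. For bounded estimates, Ljung's boundedness condition can therefore be deduced from a deterministic equation. The same equation can show that convergence fails, and Theorem 5 shows that $f$ alone does not decide the matter.

The results have three limitations.

- The dynamics (1.2) are linear, and Ljung's deterministic Assumptions III are not treated.
- For unsaturated updates only Theorems 1 and 8 apply, and they retain a recurrence hypothesis.
- Theorems 3 and 4 leave borderline cases undecided, such as $a=a^*$.

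# Appendices

### Notational conventions

The constant $C$ may change between occurrences, and $\mathcal F_t=\sigma(e(s):s\le t)$. A sequence $y$ is *negligible* if, for every $T$,

$$\max_{s\le t\le s^T}\Big|\sum_{i=s+1}^t\gamma(i)y(i)\Big|\to0\qquad(s\to\infty).$$

We write $y\preceq c$ if eventually $y\le c+z$ with $z$ negligible. An adapted sequence is *tame* if each of its moments is bounded in $t$. For $0<\lambda<1$, the sequence

$$v(t)=\sum_{s=1}^t\lambda^{t-s}|e(s)|$$

is tame. Only countably many tame sequences are needed below, so one null set serves throughout.

## Appendix A. Proof of Lemma 1

We begin with three auxiliary results. The martingale estimate in the first is standard; see Benaïm (1999, Proposition 4.2).

**Lemma A.1.** *Let $y$ be tame. W.p.1, $\gamma(t)y(t)\to0$, and the sequences*
$$y(t)-y(t-1),\qquad y(t)-E(y(t)\mid\mathcal F_{t-N})\quad(N\ge1)$$
*are negligible. Moreover $v(t-j)^p\preceq C$ for every $p\ge1$, with $C$ independent of $j\ge0$.*

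*Proof.* The first claim follows from L.2, Markov's inequality and the Borel–Cantelli lemma. The second follows by summation by parts, since $0\le\gamma(t)-\gamma(t+1)\le C\gamma(t)^2$.

The third sequence is the sum over $0\le j<N$ of the martingale differences
$$d_j(t)=E(y(t)\mid\mathcal F_{t-j})-E(y(t)\mid\mathcal F_{t-j-1}).$$
On a block $\{t:l<\tau_t\le l+1\}$, the inequalities of Burkholder, Minkowski and Hölder give

$$E\max\Big|\sum\gamma(t)d_j(t)\Big|^{2p}\le C\Big(\sum\gamma(t)^2\Big)^p\le C\sum\gamma(t)^{p+1},\tag{A.1}$$

where the maximum is over partial sums in the block. With $p$ as in L.2 these bounds are summable over $l$, and Borel–Cantelli applies.

Finally, convexity gives $v(t)^p\le\lambda v(t-1)^p+C|e(t)|^p$. Hence
$$(1-\lambda)v(t)^p\le\lambda\big(v(t-1)^p-v(t)^p\big)+C|e(t)|^p\preceq C.$$
A fixed shift changes the sequence by a negligible one. ∎

**Lemma A.2.** *Under L, $f$ is continuous and the following holds w.p.1. Let $K\subset D_R$ be compact, let $t_k$ be moderate with $x(t_k)\in K$, and let $\sigma_k\le\infty$ be the first exit from $K$ after $t_k$. There are $C$ and $\lambda<1$, depending only on $K$, such that for large $k$*

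$$|\varphi(t)|\le C\lambda^{t-t_k}|\varphi(t_k)|+Cv(t),\qquad t_k\le t\le\sigma_k.\tag{A.2}$$

*Furthermore, for each $T$,*

$$x(t)-x(s)-\sum_{i=s+1}^t\gamma(i)f(x(i-1))\to0\qquad(k\to\infty),\tag{A.3}$$

*uniformly over $t_k\le s\le t\le\min(\sigma_k,s^T)$.*

*Proof.* It suffices to treat a countable exhaustion of $D_R$ by compact sets.

*Stability.* Choose $N_0$ with $|A(x)^{N_0}|\le1/4$ on $K$. By uniform continuity there is $\delta>0$ such that any product of $N_0$ matrices $A(y_i)$, with $y_i\in K$ and $|y_{i+1}-y_i|\le\delta$, has norm at most $1/2$. Thus (A.2) holds with $\lambda=2^{-1/N_0}$ as long as the preceding steps of $x$ are at most $\delta$.

By L.4 there is a power $w(t)$ of $1+v(t)$ such that, for each $c$,
$$G(c+cv(t-1))+|e(t)|^d\le C_cw(t).$$
With $C$ as in (A.2), put $a_k=2C|\varphi(t_k)|$. For $t>t_k$ let $g_k(t)=G(a_k\lambda^{t-1-t_k})$ if the argument exceeds one, and $g_k(t)=0$ otherwise. Comparison with an integral gives

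$$\sum_{t>t_k}\gamma(t)g_k(t)\le\frac{\gamma(t_k)H(a_k/\lambda)}{\log(1/\lambda)}\to0.\tag{A.4}$$

If $t\le\sigma_k$ and (A.2) holds at $t-1$, the update at time $t$ satisfies $|Q|\le C(g_k(t)+w(t))$. By (A.4) and Lemma A.1, the step of $x$ is then $o(1)$, uniformly in $t$, as $k\to\infty$. Induction proves (A.2), and shows that all steps up to $\sigma_k$ are uniformly $o(1)$.

*The transient.* The times with $g_k(t)>0$ form an initial segment. Since $G\ge1$, its $\tau$-length tends to zero by (A.4). Since $w\preceq C$ and $f$ is bounded on $K$, it contributes $o(1)$ to (A.3).

After this segment, $x(t-1)\in K$ and $|\varphi(t-1)|\le1+Cv(t-1)$. The update multiplied by the indicator of this $\mathcal F_{t-1}$-event is tame. By Lemma A.1 we may therefore replace $Q$ by $\bar Q(t;x(t-1),\varphi(t-1))$.

*Averaging.* Fix $N$ and define
$$\varphi_N(t,z)=\sum_{j=0}^{N-1}A(z)^jB(z)e(t-j),\qquad f_{N,t}(z)=E\,\bar Q(t;z,\varphi_N(t-1,z)).$$
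With $z=x(t-N-1)$, let $y_N(t)=\bar Q(t;z,\varphi_N(t-1,z))$ if $z\in K$, and $y_N(t)=0$ otherwise. This sequence is tame. By independence and Lemma A.1, $y_N(t)-f_{N,t}(z)1_{\{z\in K\}}$ is negligible.

Discard $N+1$ further initial terms. Iterating (1.2) $N$ times then gives
$$|\varphi(t-1)-\varphi_N(t-1,z)|\le C\lambda^N(1+v(t-N-1))+o(1)v(t-1).$$
Let $\omega_M$ be a common modulus of continuity of the $\bar Q(t;\cdot,\cdot)$ on $K\times\{|\varphi|\le1+CM\}$. Distinguishing whether $v(t-1)+v(t-N-1)$ exceeds $M$, we obtain

$$\begin{aligned}|\bar Q(t;x(t-1),\varphi(t-1))-y_N(t)|\le{}&\omega_M\big(C\lambda^N(1+M)+o(1)\big)\\&+\frac CM\,w(t)\big(v(t-1)+v(t-N-1)\big).\end{aligned}\tag{A.5}$$

By Lemma A.1 the last term is $\preceq C/M$, with $C$ independent of $M$ and $N$.

Write $f_t(z)=E\bar Q(t;z,\bar\varphi(t-1,z))$. The same estimate for frozen $z$, taken in expectation, gives
$$\sup_K|f_{N,t}-f_t|\le\omega_M(C\lambda^N(1+M))+C/M.$$
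For fixed $N$, the same truncation shows that the $f_{N,t}$ are equicontinuous. Hence the $f_t$ are equicontinuous, and converge uniformly on $K$ to a continuous $f$.

Now (A.3) follows by letting $k$, then $N$, then $M$ tend to infinity. ∎

The third lemma says that outside $D_S$, including on its boundary, the observations are large almost all the time.

**Lemma A.3.** *Assume S. For $\bar x\notin D_S$ and $M,\varepsilon>0$, there is an open neighbourhood $O$ of $\bar x$ such that, w.p.1,*
$$I(t):=1_{\{x(t)\in O,\ |\varphi(t)|\le M\}}\preceq\varepsilon.$$

*Proof.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose that $l$ terms of a sum of independent real variables each give mass at most $1-\delta$ to every interval of length $\delta$. Then the sum gives mass at most $C(\Lambda,\delta)/\sqrt l$ to every interval of length $\Lambda$.

Choose a complex unit row vector $\xi$ with $\xi A(\bar x)=\alpha\xi$ and $|\alpha|\ge1$. By S.4, $b=\xi B(\bar x)\neq0$. Let $\varphi^0$ solve (1.2) frozen at $\bar x$, with $\varphi^0(s)=\varphi(s)$. Then
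$$\xi\varphi^0(s+i)=\alpha^i\xi\varphi(s)+\sum_{j=1}^i\alpha^{i-j}b\,e(s+j).$$
For at least half of the indices the real part of $\alpha^{i-j}b$ has norm at least $|b|/\sqrt2$, or else the same is true of the imaginary part.

For any real row $c$ with $|c|\ge|b|/\sqrt2$, the variable $ce(t)$ gives mass at most $1-\delta$ to intervals of length $\delta$, with $\delta>0$ independent of $c$ and $t$. This follows from S.4, the fourth moment bound, and the Paley–Zygmund inequality for the squared difference of two independent copies. Consequently
$$P\big(|\varphi^0(s+i)|\le M+1\mid\mathcal F_s\big)\le C_1/\sqrt i,$$
where $C_1$ does not depend on $s$ or $i$.

Choose $N$ with $1+4C_1\sqrt N\le\varepsilon N$. On $\{I(s)=1\}$, the quantity $\max_{i\le N}|\varphi(s+i)-\varphi^0(s+i)|$ tends to zero in conditional probability, uniformly, as $O$ shrinks and $s\to\infty$. Indeed, the $e(t)$ are tight, $A$ and $B$ are continuous, and the steps of $x$ near $\bar x$ are at most $C\gamma(s)(1+|e|^d)$.

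For small $O$ and large $s$ we thus have $E(I(s+i)\mid\mathcal F_s)\le2C_1/\sqrt i$ on $\{I(s)=1\}$, for $1\le i\le N$. Conditioning on the first $s\in(t,t+N]$ with $I(s)=1$ gives
$$E\Big(\frac1N\sum_{i=1}^NI(t+i)\Bigm|\mathcal F_t\Big)\le\varepsilon$$
for large $t$. By Lemma A.1 this moving average is $\preceq\varepsilon$, and it differs from $I(t)$ by a negligible sequence. ∎

**Proof of Lemma 1.** Fix a realization outside the null sets above. Lemma A.3 is used for integer $M$, rational $\varepsilon$, and in each case a countable cover of the complement of $D_S$. Subsequences are taken without change of notation.

*Step 1: compactness.* Put $L(t)=\log\frac{1+|\varphi(t)|}{1+|\varphi(t-1)|}$. Then

$$r(t)-r(t-1)=\gamma(t)\big[L(t)-\kappa(t)r(t-1)\big].\tag{A.6}$$

While $x$ stays in a fixed ball, both $|Q|$ and $L$ are bounded above by $C(1+|e(t)|^d)\preceq C$.

Stop the paths on leaving balls of increasing radii, and use the Arzelà–Ascoli theorem and a diagonal argument. The paths $X_k(\tau)=x(t_k^\tau)$ converge locally uniformly on some $[0,T^*)$ to a locally Lipschitz $X$, which is unbounded if $T^*<\infty$.

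By (A.6) and Helly's theorem, $R_k(\tau)=r(t_k^\tau)$ converges at every point to a function $R\ge0$, with $R(\tau)-C\tau$ locally nonincreasing. In particular $R$ has a finite derivative almost everywhere.

Fix $T<T^*$. Let $u(t)=\varphi(t)/|\varphi(t)|$, taking a fixed unit vector when $\varphi(t)=0$. With $s=t_k^\tau$, define step functions of $\tau\in[0,T]$ by
$$\Phi_k=\varphi(s),\quad U_k=u(s),\quad U_k^+=u(s+1),$$
$$E_k=e(s+1),\quad L_k=L(s+1),\quad Q_k=\bar Q(s+1;x(s),\varphi(s)).$$
By Lemma A.1, $E_k$ is bounded in $L^2[0,T]$, and $Q_k\to\dot X$ weakly in $L^2$.

Since the sphere is compact, we may assume that the measures $d\tau\,\delta_{U_k(\tau)}(du)$ converge weakly to a measure $d\tau\,\mu_\tau(du)$. Their first marginals are fixed, so the convergence persists when $\tau$ is restricted to any measurable set.

*Step 2: where the observations are large.* Let
$$\Gamma=\{\tau\le T:R(\tau)>0\text{ or }X(\tau)\notin D_S\}.$$
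We claim that $|\Phi_k|\to\infty$ in measure on $\Gamma$. Where $R>0$ this holds pointwise.

The set $\{\tau\le T:X(\tau)\notin D_S\}$ is compact. Given $M$ and $\varepsilon$, partition $[0,T]$ so finely that $X$ maps each closed cell meeting this set into one neighbourhood from Lemma A.3. The time spent with $|\Phi_k|\le M$ in these cells is at most $\varepsilon T+o(1)$. This proves the claim.

*Step 3: the equation for $R$.* From (1.2),
$$\big|\exp L_k-|A(X)U_k|\big|\le\frac{C(1+|E_k|)}{1+|\Phi_k|}+|A(X_k)-A(X)|,$$
which tends to zero in measure on $\Gamma$.

For each integer $j\ge1$, the functions $\max(L_k,-j)$ are bounded in $L^2$, and we may assume that they converge weakly to some $L^{(j)}$. By the last estimate,
$$L^{(j)}(\tau)=\int\max(\log|A(X(\tau))u|,-j)\,\mu_\tau(du)\quad\text{a.e. on }\Gamma.$$

Summing (A.6) and passing to the limit gives
$$R(\tau_2)-R(\tau_1)\le\int_{\tau_1}^{\tau_2}(L^{(j)}-\kappa R)\,d\tau$$
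for all $0\le\tau_1<\tau_2\le T$. Differentiate, and let $j\to\infty$. This yields

$$\dot R+\kappa R\le\int\log|A(X)u|\,\mu_\tau(du)\quad\text{a.e. on }\Gamma.\tag{A.7}$$

The left side is finite. Hence $\mu_\tau(\ker A(X(\tau)))=0$ for almost every $\tau\in\Gamma$.

On a compact interval where $A(X)$ is invertible, solving (1.2) for $\varphi(t-1)$ gives $|L_k|\le C(1+|E_k|)$ for large $k$. There $R$ is Lipschitz, no truncation is needed, and (A.7) is an equality.

*Step 4: the equation for $X$ on $\Gamma$.* The closed set $\{(\tau,u):A(X(\tau))u=0\}$ is null for the limit measure on $\Gamma$. Therefore
$$\lim_{\delta\downarrow0}\limsup_k\operatorname{Leb}\{\tau\in\Gamma:|A(X)U_k|\le\delta\}=0.$$
Together with Step 2 and S.3, this shows that
$$Q_k-q(X,U_k)\to0,\qquad U_k^+-\frac{A(X)U_k}{|A(X)U_k|}\to0$$
in measure on $\Gamma$. The functions of $(\tau,U_k)$ appearing here are bounded, and are continuous off that null set. We may thus pass to the limit, and obtain $\dot X=\int q(X,u)\,\mu_\tau(du)$ a.e. on $\Gamma$.

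For continuous $\zeta$ on the sphere, $\zeta(u(t))-\zeta(u(t-1))$ is negligible by summation by parts. Hence $\zeta(U_k^+)-\zeta(U_k)\to0$ weakly, and
$$\int\zeta\Big(\frac{A(X)u}{|A(X)u|}\Big)\mu_\tau(du)=\int\zeta\,d\mu_\tau\quad\text{a.e. on }\Gamma.$$
A countable dense set of functions $\zeta$ shows that $\mu_\tau$ is invariant. With (A.7), this proves (3.3).

*Step 5: the remaining times.* If $R(\tau)=0$ and $X(\tau)\in D_S$, then the sequence $t_k^\tau$ is moderate. Apply Lemma A.2 to a small closed ball about $X(\tau)$. It shows that $X$ has right derivative $f(X(\tau))$ at $\tau$. This proves (3.2). ∎

**Remark A (a sequence of runs).** Suppose that run $k$ starts at time $s_k$ from deterministic values, that all runs use the same noise, and that
$$\sum_k\sum_{t\ge s_k}\gamma(t)^p<\infty.$$
Then Lemma 1 remains true when the $k$th path is taken from run $k$, with $t_k\ge s_k$.

Indeed, the moment bounds of all the tame sequences above, and the neighbourhoods in Lemma A.3, do not depend on the run. The Borel–Cantelli bounds in Lemma A.1 are now summable over $k$ as well. Thus the errors for run $k$ tend to zero as $k\to\infty$, uniformly over windows of fixed length after $s_k$. The rest of the proof is pathwise.

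## Appendix B. Proof of Theorems 1, 2 and 3

**Proof of Theorem 1.** We combine Lemma A.2 with the crossing argument of Ljung (1975).

Assume $x(t_k)\to y\in D_A$. Apply (A.3) on an exhaustion of $D_R$ by compact sets. Along a diagonal subsequence, the stopped paths converge to initial pieces of one solution $X$ of (1.3) from $y$. Since $y\in D_A$, this solution tends to $D_C$ and has relatively compact range in $D_R$. Choose $K$ in the exhaustion whose interior contains this range and $D_C$. For this $K$ we have $\tau_{\sigma_k}-\tau_{t_k}\to\infty$.

Let $\rho$ denote the distance to $D_C$. Take any $\varepsilon>0$ with $\{\rho\le\varepsilon\}\subset K\cap D_A$. Choose $\delta<\varepsilon/2$ such that solutions starting in $\{\rho\le\delta\}$ stay in $\{\rho\le\varepsilon/2\}$. For large $k$ there is $t_k'\in[t_k,\sigma_k)$ with $\rho(x(t_k'))<\delta$.

Suppose that for infinitely many $k$ the distance exceeds $\varepsilon$ after $t_k'$. The first such time is at most $\sigma_k$. Consider the path leading to it from the last preceding visit to $\{\rho\le\delta\}$. By (A.3), a subsequence of these paths converges to a solution that starts at distance $\delta$ and lies in $\{\delta\le\rho\le\varepsilon\}$.

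If the durations are bounded, this solution reaches distance $\varepsilon$, contrary to the choice of $\delta$. If they tend to infinity, it does not tend to $D_C$, although it starts in $D_A$.

Hence, for large $k$, we have $\rho(x(t))\le\varepsilon$ for all $t\ge t_k'$, and $\sigma_k=\infty$. As $\varepsilon$ can be arbitrarily small, $x(t)\to D_C$. Finally, (A.2) and $v\preceq C$ give $\liminf|\varphi(t)|<\infty$. ∎

**Proof of Theorem 2.** From a cluster point in $\hat D_A$, Lemma 1 gives an extended solution consisting of cluster points. One of them lies in $D_A\times\{0\}$. The corresponding times are moderate. The proof of Theorem 1 uses only that $x(t_k)$ converges to a point of $D_A$ along such times, and so gives $x(t)\to D_C$.

Conversely, if $x(t)\to D_C$, the steps of $x$ tend to zero by S.1. The product estimate in Lemma A.2 then gives $|\varphi(t)|\le1+Cv(t)$ eventually. Thus $r(t)\to0$, and there is a cluster point in $D_C\times\{0\}\subset\hat D_A$. ∎

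**Proof of Theorem 3.** Let $K$ be a closed ball containing all the $x(t)$. Take $V$ and $c$ from (b), or $V=0$ and $c=1$ under (a). Put $W(x,r)=V(x)+cr$. We construct an extended solution with $X$ in $K$ and

$$W(X(\tau),R(\tau))\ge W(X(0),R(0))\quad\text{for all }\tau\ge0.\tag{B.1}$$

*Case 1: $r(t)$ does not tend to infinity.* The cluster set of $(x(t),r(t))$ is nonempty and closed, and $W$ attains its minimum on it. Lemma 1, applied at a minimizer, gives a solution that consists of cluster points and hence satisfies (B.1).

*Case 2: $r(t)\to\infty$.* Then $\kappa=0$. Otherwise the bracket in (A.6) would be $\preceq-1$, which is incompatible with $r\ge0$.

Since $W(x(t),r(t))\to\infty$, there are times $t_k\to\infty$ after which this sequence never falls below its value at $t_k$. Assume that $x(t_k)$ converges. Put $r_0=1+(\max_KV-\min_KV)/c$ and
$$r_k(t)=r_0+\sum_{s=t_k+1}^t\gamma(s)L(s).$$
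By (A.6) and $\kappa(t)\ge0$,
$$r_k(t)-r_0\ge r(t)-r(t_k)\ge\frac{V(x(t_k))-V(x(t))}{c}\ge1-r_0.$$

The sequence $r_k$ satisfies (A.6) with $\kappa(t)$ replaced by zero, and $|\varphi(t)|\to\infty$. Thus Steps 1, 3 and 4 of the proof of Lemma 1 apply with $\Gamma=[0,T]$. They give an extended solution with (B.1) and $R\ge1$.

*Conclusion.* The solution just constructed meets $D_A\times\{0\}$. Under (a) this is assumed. Under (b), suppose that it does not. Since $\dot R=0$ almost everywhere on $\{R=0\}$, equations (3.2)–(3.3) give $\frac d{d\tau}W(X,R)<0$ almost everywhere. The singular part of $R$ is nonincreasing, so this contradicts (B.1).

Case 2 is therefore impossible. In Case 1 there is a cluster point in $D_A\times\{0\}$, and Theorem 2 applies. ∎

## Appendix C. Proof of Theorems 4, 5 and 6

**Proof of Theorem 4.** If the first assertion fails, there are $\varepsilon>0$ and runs started in $Z$ at times $s_k\to\infty$, each having a last visit to $Z$ with probability at least $\varepsilon$. Thin the sequence so that Remark A applies.

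With probability at least $\varepsilon$, infinitely many runs have a last visit $t_k$. A subsequence of their paths after $t_k$ converges to an extended solution starting in $Z$. At some $\tau>0$ this solution is interior to $Z$. For large $k$, run $k$ is then in $Z$ at time $t_k^\tau>t_k$, a contradiction.

The second assertion follows because $x(t)\to D_C$ implies $r(t)\to0$, by Theorem 2. ∎

**Proof of Theorem 5.**

*The assumptions.* We have $\log A\le\cos\theta$, with equality for $|x|\ge1$. Where $\cos\theta<0$ it follows that $1-A^2\ge(1-e^{-2})|\cos\theta|$, so $h\le C|\cos\theta|^{1/2}$. Thus $Q$ is continuous and $|Q|\le C|x|$.

On $D_S$ the frozen observation has limiting law $N(0,(1-A^2)^{-1})$, under which $\exp(-\varphi^2/2)$ has mean $1/\nu$. Off $D_S$ we have $h=0$. Hence S holds with $\kappa=1/a$ and
$$f(x)=x[i+\beta(x)-(\cos\theta)^-],\qquad F(x)=\big\{\big(x[i+\beta(x)],\log A(x)\big)\big\}.$$

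The field $f$ is Lipschitz. Along (1.3) we have $\dot\theta=1$, and $\log|X|$ changes by at most $1-2=-1$ per revolution. This gives global exponential stability. We take $D_C=\{0\}$.

Each step of the algorithm multiplies $|x|^2$ by $(1+\gamma b)^2+\gamma^2$, where $b$ is bounded and $b\le-1/2$ for $|x|\ge101$. Hence the estimates are bounded.

*The end of a burst.* Along any extended solution with $X\ne0$ we have $\dot\theta=1$, so we use $\theta$ as time. The function
$$R_0(\theta)=\int_{-\pi/2}^\theta e^{-\kappa(\theta-u)}\cos u\,du$$
is positive on $(-\pi/2,\theta_\kappa)$ and negative on $(\theta_\kappa,3\pi/2]$, for a unique $\theta_\kappa\in(\pi/2,3\pi/2)$. Its value at $\pi$ is $(e^{-3\pi\kappa/2}-\kappa)/(1+\kappa^2)$. Therefore $\theta_\kappa<\pi$ if $a<a^*$, and $\theta_\kappa>\pi$ if $a>a^*$.

Redefine $R_0$ as zero on $[\theta_\kappa,3\pi/2]$, and extend it periodically. Then $\dot R_0\ge\cos\theta-\kappa R_0$ almost everywhere.

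*Part (a).* We verify condition (a) of Theorem 3. If $X(0)=0$, then $X\equiv0$ and $R$ reaches zero.

Otherwise, wherever $R>R_0$ we have $\dot R\le\cos\theta-\kappa R$. Hence $(R-R_0)^+$ is nonincreasing and tends to zero. If it never vanished, it would fall by at least $\int_{\theta_\kappa}^{3\pi/2}|\cos u|\,du$ in each revolution, which is impossible.

So eventually $R=0$ and $X\in D_S$ on the arcs $(\theta_\kappa,3\pi/2)$, and (3.2) holds there. The change of $\log|X|$ per revolution is then at most
$$1-\int_{\theta_\kappa}^{3\pi/2}|\cos u|\,du=-\sin\theta_\kappa<0.$$
Thus $X\to0$, with $R=0$ at arbitrarily late times, and the solution meets $D_A\times\{0\}$.

*Part (b).* Fix $\theta'\in(\pi,\theta_\kappa)$. For small $\delta>0$ let
$$Z_0=\{8\le|x|\le101,\ |\theta|\le\delta,\ R_0(0)-\delta\le r\le2a\}.$$
Follow an extended solution from $Z_0$ until $\theta=2\pi$.

While $|X|\le100$, the total decrease of $\log|X|$ is at most $2$. Hence $|X|\ge8e^{-2}>1$ throughout, and $\log A(X)=\cos\theta$. It follows that $\dot R\ge\cos\theta-\kappa R$ almost everywhere. Comparison with the linear equation shows that $R>0$ up to $\theta'$, if $\delta$ is small. Comparison from $\theta=3\pi/2$ shows that the final value of $R$ is at least $R_0(0)$.

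The final values also satisfy $R<2a$, since $\dot R\le1-\kappa R$, and $|X|<101$, since $\beta<0$ near radius $101$.

If $|X|\ge100$ at some time, its final value is at least $100e^{-2}>8$. Otherwise $\log|X|$ has increased by at least
$$\frac{2\pi-\delta}{2\pi}-\int_{\theta'}^{3\pi/2}|\cos u|\,du=-\sin\theta'-\frac\delta{2\pi}>0.$$
In both cases the solution ends in the interior of $Z_0$.

The solution from $(-50i,0)$ reaches $(50e^{1/4},R_0(0))$, which is interior to $Z_0$ because $R_0(0)<a$. Apply Theorem 4 to $Z=Z_0\cup\{(-50i,0)\}$. ∎

**Proof of Theorem 6.** Again take $x\in\mathbb C$, $m=1$, $B=1$ and standard normal noise. Put
$$\gamma(t)=4/t,\qquad\log A(x)=\eta(\tfrac12+\operatorname{Re}x),\qquad g(x)=x(i+1-|x|).$$
Define $\nu$ from $A$ as in Section 3.3. Let $\zeta$ be smooth, compactly supported in $D_S=\{\operatorname{Re}x<-1/2\}$, and equal to one near $x^*=-1$. Set
$$Q=g(x)-\zeta(x)\big(g(x)+x+1\big)\nu(x)\exp(-\varphi(t)^2/2).$$
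Then S holds with $\kappa=1/4$ and $q=g$. Near $x^*$ we have $f(x)=-(x+1)$.

Put
$$\bar R(\theta)=\eta\Big(2+\frac{\kappa\cos\theta+\sin\theta}{1+\kappa^2}\Big)\in(\eta,3\eta),$$
$$Z=\Big\{\big||x|-1\big|\le\tfrac1{10},\ |r-\bar R(\theta)|\le\tfrac\eta2\Big\}.$$
On $Z$ we have $r>0$, so extended solutions satisfy
$$\dot\theta=1,\qquad\frac{d|X|}{d\tau}=|X|(1-|X|),\qquad\frac{d(R-\bar R)}{d\tau}=\eta(|X|-1)\cos\theta-\frac{R-\bar R}4.$$
Since $1/10<1/8$, they enter the interior of $Z$ and stay there.

By Theorem 4, a late start in $Z$ gives a cluster point in $Z$ with positive probability. By Lemma 1, the cluster set then contains a solution in $Z$, and hence its limit cycle $\{|x|=1,\ r=\bar R(\theta)\}$. So $x(t)$ does not converge, while $(x^*,\bar R(\pi))$ is a cluster point. ∎

## Appendix D. Proof of Theorem 7

Let $P(x)$ be the spectral projection for $\alpha(x)$. It is continuous. Choose continuous functions $0<\vartheta<\vartheta'$ that exceed the moduli of the other eigenvalues and are less than $\min(1,|\alpha|)$. The seminorm
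$$\|z\|_x=\sum_{j\ge0}\vartheta(x)^{-j}\,|A(x)^j(I-P(x))z|$$
is continuous in $(x,z)$ and satisfies $\|A(x)z\|_x\le\vartheta(x)\|z\|_x$.

Put $a_t=|P(x(t))\varphi(t)|$ and $b_t=\|\varphi(t)\|_{x(t)}$, so that $|\varphi(t)|\le a_t+b_t$. For bounded estimates the steps of $x$ tend to zero. With coefficients evaluated at $x(t-1)$, we therefore have
$$a_t\ge|\alpha|a_{t-1}-o(1)(a_{t-1}+b_{t-1})-C|e(t)|,$$
$$b_t\le\vartheta b_{t-1}+o(1)(a_{t-1}+b_{t-1})+C|e(t)|.$$
For fixed $\varepsilon\in(0,1]$ and large $t$ this gives
$$b_t-\varepsilon a_t\le\vartheta'(b_{t-1}-\varepsilon a_{t-1})+C|e(t)|.$$
Define $v$ with a rational $\lambda<1$ that bounds $\vartheta'$ along the path. Then eventually

$$b_t\le\varepsilon a_t+1+Cv(t).\tag{D.1}$$

In the proof of Lemma 1, $|\Phi_k|\to\infty$ in measure on $\Gamma$, while $v\preceq C$. Since $\varepsilon$ is arbitrary, (D.1) shows that $\mu_\tau$ is carried by the two dominant unit eigenvectors for almost every $\tau\in\Gamma$. The pair in (3.3) is thus $(g(X),\log|\alpha(X)|)$.

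Applying $P(x(t-1))$ to (1.2) gives $a_{t-1}\le C(|\varphi(t)|+|e(t)|)$. With (D.1) this yields
$$1+|\varphi(t-1)|\le C(1+|\varphi(t)|)(1+v(t)).$$
Hence $|L(t)|\le C(1+v(t))$ eventually. As in the invertible case of Step 3, $R$ is locally Lipschitz and equality holds in (3.3).

These arguments apply to the solutions constructed in both cases of the proof of Theorem 3, which proves the last assertion. ∎
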